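\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\CalDist}{\mathrm{CalDist}}

\title{A Short Proof of Tractable Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collina, Goel, Gupta, and Roth showed that two parties whose predictions are
approximately ``conversation calibrated'' agree quickly, and become more
accurate as they talk. We give a self-contained proof of their theorem from a
single three-line inequality. Our potential is the squared error of the nearest
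perfectly calibrated predictions, for which the Pythagorean identity holds
exactly. We keep the original hypotheses, error term, and rates. The printed
statement needs two boundary corrections, and we show that ours are the
smallest possible. The same inequality gives the $d$-dimensional theorem. It
also improves the number of rounds needed to $\eps$-agree on all but a $\delta$
fraction of days from $O(1/(\eps^2\delta))$ to $O(\log(3/\delta)/\eps^2)$.
\end{abstract}

\section{Introduction}

Suppose that a physician and a predictive model each estimate a patient's risk
from different evidence, and then take turns revising their estimates until the
two numbers are close. How long will this take, and will the final number be
any better than the first? \citet{CGGR} answered both questions without
assuming that either party is Bayesian. It suffices that, over many patients,
each party is roughly calibrated given what the other has just said.

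For Bayesians the reason is short: the mean squared size of a revision equals
the drop in mean squared error, and there is only so much error to lose
\citep{Aaronson}. Two features make the calibration condition efficiently
attainable, and each of them breaks this identity:
\begin{enumerate}
\item A speaker is only \emph{close} to being calibrated.
\item A speaker conditions only on the \emph{bucket} containing the previous
message.
\end{enumerate}
Most of the original proof is spent on these two features. In this paper we
handle both in one step by changing the potential.

\subsection{Our Model and Results}

We work in the canonical setting of \citet{CGGR}. On each of $T$ days, a model
and a human alternate predictions of a label in $[0,1]$, stopping when two
consecutive predictions differ by less than $\eps$. One number $\beta$ collects
the calibration errors and bucket widths of both parties.

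\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Conversation-calibrated parties agree within
$\max\{3,1/(\eps^2\delta-\beta)\}$ rounds on a $1-\delta$ fraction of days.
While a $\delta$ fraction of conversations remain unresolved, the mean squared
error falls at a rate of $\eps^2\delta-\beta$ per round.
\end{theorem}

This is Theorem 3.1 of \citet{CGGR}, with two boundary corrections described in
Remark~\ref{rem:statement}.

\paragraph{The Simplification.}
The original proof uses three auxiliary lemmas (A.1--A.3), a one-round bound
for perfectly calibrated speakers (Lemma 3.3), a second one-round bound for
approximately calibrated speakers (Theorem 3.4), and a recursion over pairs of
rounds. We replace all of these with Lemma~\ref{lem:step}, by making two
choices.

First, the potential is the error of the calibrated \emph{proxies} whose
existence the hypothesis asserts. They satisfy the Pythagorean identity
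exactly, so there is no separate perfect case to prove. Each step pays for one
human proxy and one model proxy, so rounds need not be paired. And the
potential is at most $1/4$ at round two, however poor the actual predictions
are.

Second, we bound the mean squared \emph{size} of a revision, and count
disagreements only at the very end. The size is Lipschitz and the count is not.
Thus the threshold $\eps$ never has to be tracked through the bucketing or the
passage to proxies.

\paragraph{Further Consequences.}
Summing the lemma over coordinates proves the $d$-dimensional theorem
(Section~\ref{sec:dim}). Summing it over blocks of rounds shows that the
dependence on $1/\delta$ is only logarithmic (Corollary~\ref{cor:log}). We do
not revisit the algorithms of \citet{CGGR}, or their results on action
feedback, one-shot agreement, and many parties.

\subsection{Related Work}

\paragraph{Agreement.}
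The subject begins with \citet{Aumann} and \citet{GP}. The second-moment
argument for fast agreement is due to \citet{Aaronson}, and the Pythagorean
identity is also central to \citet{FNW}. With exact calibration and no buckets,
our lemma reduces to this known argument. The closest work is \citet{CGGR}. From
it we take the model, the plan of telescoping a squared error, and the idea of
comparing predictions with nearby calibrated ones by a Lipschitz bound.
\citet{Collab} adapt that paper's theorem to conversations of fixed length in
order to study information aggregation. \citet{Shi} apply conversation
calibration to language models, \citet{BEHR} study the limits of agreement as a
way to communicate, and \citet{Tutorial} give a tutorial on the area. We know
of no earlier short proof under the approximate, bucketed hypothesis.

\paragraph{Calibration.}
Distance to calibration is due to \citet{BGHN}, and its sequential form to
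\citet{QZ}. Identity~\eqref{eq:pyth} below is the classical decomposition of
squared error into calibration and refinement terms; see \citet{DF} and
\citet{FH}. In that language, our potential is the refinement score of the
proxies. No cited result is needed in our proofs.

\section{Preliminaries}

We regard a vector in $[0,1]^T$ as a function of a uniformly random day, and
write $\E$ and $\Pr$ for averages over days. The mean squared distance between
two such vectors is $D(u,v)=\E(u-v)^2$. It is symmetric, and since
$(u-v)^2-(u'-v)^2=(u-u')(u+u'-2v)$,
\begin{equation}\label{eq:lip}
|D(u,v)-D(u',v)|\le 2\,\E|u-u'|.
\end{equation}

\subsection{Agreement Protocols}

Day $t$ has an arbitrary label $y^t\in[0,1]$. The parties announce predictions
$p^t_1,p^t_2,\ldots\in[0,1]$, the model in odd rounds and the human in even
rounds. They reach \emph{$\eps$-agreement}, and stop, at round
\[
\ell^t=\min\{k\ge2:\ |p^t_k-p^t_{k-1}|<\eps\},
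\]
where $\ell^t=\infty$ if there is no such round.\footnote{If conversations are
cut off after $L$ rounds, our arguments apply to all rounds up to $L$.} We
extend a finished conversation by repeating its last message:
$p^t_k=p^t_{\ell^t}$ for $k>\ell^t$. Then $p_k\in[0,1]^T$ is the vector of
standing predictions after round $k$, which \citet{CGGR} write as
$\bar p^{1:T,k}$. Its mean squared error is $D(p_k,y)$.

\subsection{Calibration}

\begin{definition}[Distance to Calibration]
Let $S$ be a set of days. A vector $q\in[0,1]^S$ is \emph{perfectly calibrated
on $S$} if $\sum_{t\in S:\,q^t=v}(q^t-y^t)=0$ for every value $v$. We write
$\CalDist_S(p)$ for the minimum of $\sum_{t\in S}|p^t-q^t|$ over all such $q$.
\end{definition}

\begin{definition}[Conversation Calibration]\label{def:cc}
Partition $[0,1]$ into $1/g$ intervals (\emph{buckets}) of width $g=g(T)$. The
\emph{groups} of round $k\ge2$ are the sets
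\[
S_{k,i}=\{t:\ \ell^t\ge k \text{ and } p^t_{k-1}\text{ is in bucket } i\},
\qquad i=1,\ldots,1/g.
\]
A party is \emph{$(f,g)$-conversation-calibrated} if
$\CalDist_{S_{k,i}}(p_k)\le f(|S_{k,i}|)$ for every $i$ and every round $k\ge2$
in which that party speaks.
\end{definition}

The opening message $p_1$ is unconstrained. The function
$f:[0,\infty)\to[0,\infty)$ is concave and nondecreasing; \citet{CGGR} assume
the first property and use both in proving their Theorem 3.4.

\section{Agreement in the Canonical Setting}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose the human is $(f_h,g_h)$-conversation-calibrated and the model is
$(f_m,g_m)$-conversation-calibrated. For $\eps,\delta\in[0,1]$, let
\[
\beta=3\left(g_m+g_h+\frac{f_m(g_mT)}{g_mT}+\frac{f_h(g_hT)}{g_hT}\right),
\qquad \gamma=\eps^2\delta-\beta .
\]
\begin{enumerate}
\item[(a)] If $\gamma>0$, then on at least a $1-\delta$ fraction of days the
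parties reach $\eps$-agreement by round
\[
K=2+\left\lceil\frac1{4\gamma}\right\rceil\le\max\left\{3,\frac1\gamma\right\}.
\]
\item[(b)] For every $k\ge2$ with $\Pr[\ell\ge k]\ge\delta$,
\[
D(p_k,y)\le\min\{D(p_1,y),\,D(p_2,y)\}-k\gamma+3\eps^2\delta .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:statement}
The statement printed in \citet{CGGR} has the same $\beta$, but omits the
maximum with $3$ in (a) and the term $3\eps^2\delta$ in (b). Without them it is
false. For instance, at $k=2$ it would give $D(p_2,y)\le D(p_2,y)-2\gamma$.
Appendix~\ref{app:sharp} shows that neither occurrence of $3$ can be lowered.
\end{remark}

Under the hypothesis of the next statement, Corollary 3.2 of \citet{CGGR} gives
$2/(\eps^2\delta)$ rounds. We prove the improvement in Appendix~\ref{app:log}.

\begin{corollary}\label{cor:log}
If $\beta\le\eps^2\delta/2$, then on at least a $1-\delta$ fraction of days the
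parties reach $\eps$-agreement by round
$(\lceil2/\eps^2\rceil+1)\lceil\log_2(3/\delta)\rceil$.
\end{corollary}

The picture behind the proof is a right triangle. Its vertices are the labels,
the rounded previous message, and the calibrated proxy for the current message,
with the right angle at the proxy. One leg is nearly the revision, the other is
the current proxy's error, and the hypotenuse is nearly the previous proxy's
error.

We now define these vectors. Let $q_1=p_1$. For $k\ge2$, on each group
$S_{k,i}$, let $q_k$ be a perfectly calibrated vector nearest to $p_k$ in
$\ell_1$, and let $c_k$ equal the midpoint of bucket $i$. On the remaining days
$\ell<k$, so $p_k=p_{k-1}$, and we give both $q_k$ and $c_k$ this common value.
Our potential is
\[
\Phi_k=D(q_k,y).
\]
Let $(f_k,g_k)$ be the parameters of the speaker in round $k$, and let
$\alpha_k=f_k(g_kT)/(g_kT)$. Since speakers alternate,
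$\beta=3(g_{k-1}+g_k+\alpha_{k-1}+\alpha_k)$ for every $k\ge2$. The $1/g_k$
groups have average size at most $g_kT$, so Jensen's inequality and the choice
of midpoints give
\begin{equation}\label{eq:close}
\E|q_k-p_k|\le\frac1T\sum_i f_k(|S_{k,i}|)\le\alpha_k,
\qquad
\E|c_k-p_{k-1}|\le\frac{g_k}2 .
\end{equation}

\begin{lemma}\label{lem:step}
We have $\Phi_2\le\frac14$, and
$D(p_{k-1},p_k)\le\Phi_{k-1}-\Phi_k+\frac23\beta$ for every $k\ge2$.
\end{lemma}

\begin{proof}
Let $c$ be any vector that is constant on each group of round $k$ and equals
$q_k$ elsewhere. On each set $\{t\in S_{k,i}:q^t_k=v\}$, the vector $c-q_k$ is
constant and $q_k-y$ sums to zero. Hence $\E[(c-q_k)(q_k-y)]=0$, that is,
\begin{equation}\label{eq:pyth}
D(c,y)=D(c,q_k)+\Phi_k .
\end{equation}
Every day reaches round $2$, so for $k=2$ we may take $c\equiv\frac12$. This
gives $\Phi_2\le D(\frac12,y)\le\frac14$. For any $k\ge2$, taking $c=c_k$ gives
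\begin{align*}
D(p_{k-1},p_k)
&\le D(c_k,q_k)+g_k+2\alpha_k
&&\text{by \eqref{eq:lip} and \eqref{eq:close}}\\
&= D(c_k,y)-\Phi_k+g_k+2\alpha_k
&&\text{by \eqref{eq:pyth}}\\
&\le \Phi_{k-1}-\Phi_k+2(g_k+\alpha_k+\alpha_{k-1})
&&\text{by \eqref{eq:lip}, as }\E|c_k-q_{k-1}|\le\tfrac{g_k}2+\alpha_{k-1}.
\end{align*}
The last term is at most $\frac23\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A day with $\ell>i\ge2$ has $|p_i-p_{i-1}|\ge\eps$, so
$D(p_{i-1},p_i)\ge\eps^2\,\Pr[\ell>i]$. Summing Lemma~\ref{lem:step}, we get
for all $1\le j\le k$
\begin{equation}\label{eq:sum}
\Phi_j-\Phi_k\ge\sum_{i=j+1}^{k}\left(\eps^2\,\Pr[\ell>i]-\tfrac23\beta\right).
\end{equation}

(a) If $\Pr[\ell>K]>\delta$, then \eqref{eq:sum} gives
$\frac14\ge\Phi_2-\Phi_K>(K-2)\gamma\ge\frac14$, a contradiction. Also, $K=3$
if $\gamma\ge\frac14$, and otherwise $K<3+\frac1{4\gamma}<\frac1\gamma$.

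(b) Let $j\in\{1,2\}$. At least $k-3$ indices satisfy $j<i<k$, and each has
$\Pr[\ell>i]\ge\delta$. So \eqref{eq:sum} gives
$\Phi_k\le\Phi_j-(k-3)\eps^2\delta+(k-j)\beta$. By \eqref{eq:lip},
\eqref{eq:close}, and $q_1=p_1$, we have $D(p_k,y)\le\Phi_k+\beta$ and
$\Phi_j\le D(p_j,y)+(j-1)\beta$. Adding these three inequalities,
\[
D(p_k,y)\le D(p_j,y)-(k-3)\eps^2\delta+k\beta
= D(p_j,y)-k\gamma+3\eps^2\delta. \qedhere
\]
\end{proof}

\section{Agreement in $d$ Dimensions}\label{sec:dim}

Now let labels and predictions lie in $[0,1]^d$. A conversation stops when
$\|p^t_k-p^t_{k-1}\|_\infty<\eps$, and $D$ is summed over coordinates. Each
party satisfies Definition~\ref{def:cc} separately in each coordinate, with
groups determined by that coordinate of the previous message. The following is
Theorem 4.2 of \citet{CGGR}, with the same two corrections.

\begin{theorem}
In $d$ dimensions, Theorem~\ref{thm:main} holds with
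$\gamma=\eps^2\delta-d\beta$ and
$K=2+\lceil d/(4\gamma)\rceil\le\max\{3,d/\gamma\}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:step} uses nothing about the stopping rule except $\ell\ge2$, so
it holds in each coordinate. Let $\Phi_k$ be the sum of the $d$ potentials.
Then $\Phi_1=D(p_1,y)$, $\Phi_2\le d/4$, and $|\Phi_k-D(p_k,y)|\le d\beta$. On
a day with $\ell>i\ge2$, some coordinate moves by at least $\eps$ in round $i$,
so \eqref{eq:sum} holds with $d\beta$ in place of $\beta$. The proofs of (a)
and (b) now apply with $d\beta$ for $\beta$ and $d/4$ for $1/4$.
\end{proof}

\section{Discussion and Conclusion}

A bound on distance to calibration supplies a perfectly calibrated sequence in
every round. Following those sequences through the whole conversation makes the
prior-free agreement theorem nearly as short as the Bayesian one. It would be
interesting to know whether the same choice of potential shortens the
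information aggregation arguments of \citet{Collab}, which use an analogous
distance to swap regret.

\appendix
\section{Additional Material from Section~\ref{sec:main}}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Two Corrections Are Necessary}\label{app:sharp}

In both examples below, all conversations have the same length, and
$\E[y\mid p_{j-1},p_j]=p_j$ in every round $j\ge2$. Both parties are therefore
$(0,g)$-conversation-calibrated for every $g$, and $\beta=6g$ can be made
arbitrarily small. Repeating the days makes $T$ as large as we like.

\paragraph{Part (a).}
Take $\eps=1$ and $\delta=\frac12$, and let $p_1=0$ and $p_2=p_3=y=1$ on every
day. Every conversation lasts three rounds, although $1/\gamma<3$ once
$\beta<\frac16$.

\paragraph{Part (b).}
Fix $k\ge3$, $0<\eps\le1/(2k)$, and $\delta=1$. Take one day for each sign
vector $(s_3,\ldots,s_{k-1})\in\{\pm1\}^{k-3}$, and let
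\[
p_1=0,\qquad
p_j=\tfrac12+\eps\sum_{i=3}^{j}s_i\quad(2\le j<k),\qquad
p_k=y=p_{k-1}.
\]
Every conversation lasts exactly $k$ rounds. We have
$D(p_2,y)=(k-3)\eps^2$, $D(p_1,y)=D(p_2,y)+\frac14$, and $D(p_k,y)=0$. The two
sides of (b) thus differ by exactly $k\beta$. Letting $\beta\to0$ shows that
the coefficient $3$ cannot be lowered for any $k\ge3$.

\subsection{Logarithmic Dependence on $1/\delta$}\label{app:log}

We use the standard restarting argument for exit times of bounded martingales.

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $n_j=\Pr[\ell\ge j]$ and $m=\lceil2/\eps^2\rceil$. For $j\ge1$, the vectors
$q_j$ and $q_{j+m}$ coincide on days with $\ell<j$, so
$\Phi_j-\Phi_{j+m}\le n_j$. By \eqref{eq:sum},
\[
m\left(\eps^2n_{j+m+1}-\tfrac23\beta\right)\le n_j,
\qquad\text{and hence}\qquad
n_{j+m+1}\le\frac{n_j}2+\frac\delta3 .
\]
Starting from $n_1=1$, induction on $r$ gives
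$\Pr[\ell>r(m+1)]=n_{1+r(m+1)}\le2^{-r}+\frac23\delta$. This is at most
$\delta$ for $r=\lceil\log_2(3/\delta)\rceil$.
\end{proof}

\end{document}
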